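\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{ass}{Assumption}
\newcommand{\n}{\mathbf{n}}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}

\title{Lagrangian $\mathbb{L}^\infty/\mathbb{L}^1$ Duality in the SIR Model:\\ When Should Identical Regions Be Confined Alike?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identical SIR regions that do not infect one another but share one hospital capacity and one linear confinement budget. Confinement is assumed strong enough to stop the growth of the epidemic. For budgets too small to freeze the prevalence at its initial value, we show that using the greedy policy in every region is optimal exactly when the one-region problem has no Lagrangian duality gap. This happens if and only if the budget is at most a critical value, which is given by a zero of a cross-product of Bessel functions and does not depend on the number or sizes of the regions. The critical value is less than $\pi^2/16$ infectious periods, and it vanishes once the uncontrolled peak is as large as the herd immunity threshold $\gamma/\beta$. We also prove that unequal treatment never halves the optimal peak. Both constants are sharp.
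\end{abstract}

\section{Introduction}

We are given an SIR epidemic with prevalence $i$, transmission rate $\beta(1-u)$ and recovery rate $\gamma$. Our starting point is the smallest peak that a budget can buy,
\[
\oV(g):=\inf_{u(\cdot)}\ \sup_{t\ge0}i(t)\quad\text{subject to}\quad\int_0^\infty u\,dt\le g,
\]
together with the smallest budget that enforces a capacity,
\[
\uV(h):=\inf_{u(\cdot)}\int_0^\infty u\,dt\quad\text{subject to}\quad\sup_{t\ge0}i(t)\le h .
\]
Goreac and Rapaport \cite{GR} proved, for general dynamics and under lower semi-continuity, that two such functions are generalized inverses. This explains why one ``greedy'' policy solves both problems: wait until $i=h$, then hold $i$ there until herd immunity. They also suggested that a game lies behind their result.

There is a second duality between the two norms, and it is a game. An opponent chooses a nonnegative measure $\mu$ on the time axis, and the planner pays the toll $\int(i-h)\,d\mu$ instead of obeying the constraint. We ask whether some toll can replace the constraint.

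The question has a concrete meaning. Cut the population into isolated regions with the same data, let them pool their beds and their budget, and allow each its own control. If a toll exists, all regions should be treated alike. If not, it may pay to stagger their epidemics.

We answer both questions for the linear cost above, when the maximal confinement can stop the growth of $i$. Let $i_0$ be the initial prevalence and $H$ the uncontrolled peak, and let $i_0<h<H$. Theorem \ref{main} shows that the two questions have the same answer for every partition into at least two regions, and that the answer is positive if and only if the budget is at most an explicit critical value. This value is smaller than $\pi^2/(16\gamma)$, and it is zero when $H\ge\gamma/\beta$. A second variation shows that the symmetry breaks above it. The harder part is to show that no large deviation pays before that point. Theorem \ref{gap} then bounds the gain at every budget and computes it for large budgets and small $i_0$.

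\medskip
The closest earlier works fall into three groups.
\begin{enumerate}
\item For one region, the greedy policy is shown to be optimal in \cite{MSW,AFG} for $\uV$ and in \cite{MR} for $\oV$. Dual linear programs for $\uV$ are studied in \cite{FGLX}. There the capacity constraint is imposed on each trajectory, whereas here it bears on an average of trajectories.
\item That equal treatment of subpopulations can be a poor choice is known for other models and costs \cite{RLG}. The benefit of desynchronized waves for sharing beds is discussed qualitatively in \cite{C}.
\item The link between duality gaps and averages of many nonconvex problems is classical \cite{AE}. A gap for a peak constraint with a scalar multiplier, in Markov decision processes, is exhibited in \cite{M}.
\end{enumerate}
To our knowledge, neither the threshold nor the bound on the gain has been obtained before. Among our tools, Lemma \ref{identity} is a finite form of Goh's transformation (see \cite{ABG}), close in spirit to the use of Green's theorem in \cite{MR}. Conjugate points and Sturm comparison are standard.

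\medskip
Section \ref{prelim} sets up the problems, defines the critical budget and reduces the Lagrangian to a scalar functional. Section \ref{results} contains the two theorems and their proofs. Section \ref{illus} applies them to a numerical example of \cite{GR,MR}.

\section{Preliminaries}\label{prelim}

\subsection{Dynamics and Assumptions}

We measure densities in units of $\gamma/\beta$, and times and budgets in units of $1/\gamma$. The model becomes
\begin{equation}\label{sir}
\dot s=-(1-u)si,\qquad \dot i=(1-u)si-i,\qquad (s,i)(0)=(s_0,i_0),
\end{equation}
and herd immunity is reached at $s=1$.

\begin{ass}
One has $s_0>1$ and $i_0>0$. Controls are measurable with values in $[0,\bar u]$, where $1-1/s_0<\bar u\le1$.
\end{ass}

This assumption is in force throughout. Put
\[
y:=s+i,\qquad y_0:=s_0+i_0,\qquad\omega(s):=s-1-\log s,\qquad H:=i_0+\omega(s_0).
\]
Then $\dot y=-i$ and $\frac{d}{dt}(i+\omega(s))=-ui$. Hence $i\le H-\omega(s)$, and $H$ is the uncontrolled peak. The uncontrolled solution is written $(s^0,i^0)$, with sum $y^0$. Every solution is continued to all $t<0$ with $u=0$.

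\begin{lemma}\label{comp}
Let $u$ take values in $[0,1]$ and set $U(t):=\int_0^tu$.
\begin{enumerate}
\item $y(t)\ge y^0(t)$ and $i(t)\le\max_{t'\le t}i^0(t')$.
\item $s(t)\ge s^0(t-U(t))\ge s^0(t)$ and $i(t)\ge i^0(t-U(t))\,e^{-U(t)}$.
\item If $U(\infty)<\infty$, then $\lim_{t\to\infty}s(t)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Since $\frac d{dt}\log s\ge\dot y$, we have $i\le y-s_0e^{y-y_0}$, with equality for $u=0$. Scalar comparison gives $y\ge y^0$. Thus $y(t)=y^0(t')$ for some $t'\le t$, and then $i(t)\le i^0(t')$.

2. We have $\dot s\ge-(1-u)s(H-\omega(s))$, and $s^0(t-U(t))$ solves the corresponding equation. Inserting the resulting bound into $\log(i(t)/i_0)=\int_0^t(1-u)s-t$ gives the bound on $i$.

3. Otherwise $\log(i(t)/i_0)\ge\int_0^t(s-1)-s_0U(t)$ would tend to $+\infty$.
\end{proof}

\subsection{The Control Problems}

Let $i_0\le h<H$. Define $s_1>1$ by $\omega(s_1)=H-h$, and let $t_1$ be the time at which $(s^0,i^0)=(s_1,h)$. Put $T:=t_1+(s_1-1)/h$. The \emph{greedy policy} $u^*$ vanishes outside $[t_1,T]$, and on this interval
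\[
u^*=1-1/s^*,\qquad i^*=h,\qquad s^*(t)=s_1-h(t-t_1).
\]
Its budget is $H/h-1$. Every control with $\sup i\le h$ satisfies $h\int u\ge\int ui\ge H-h$ if its budget is finite, by Lemma \ref{comp}.3. This gives the formulas of \cite{MR}:
\[
\uV(h)=\frac Hh-1,\qquad \oV(g)=\max\Big\{i_0,\frac H{1+g}\Big\}.
\]

A \emph{partition} is a vector $\n=(n_1,\dots,n_m)$ of $m\ge2$ positive weights with sum $1$. Region $k$ follows \eqref{sir} from $(s_0,i_0)$ under its own control $u_k$. We write $(s^{(k)},i^{(k)})$ for its state and $I:=\sum_kn_ki^{(k)}$.

\begin{problem}
Minimize $\sum_kn_k\int_0^\infty u_k\,dt$ subject to $\sup I\le h$. The value is $\uV_\n(h)$.
\end{problem}

\begin{problem}
Minimize $\sup I$ subject to $\sum_kn_k\int_0^\infty u_k\,dt\le g$. The value is $\oV_\n(g)$.
\end{problem}

\begin{problem}
Over the finite nonnegative measures $\mu$ on $[0,\infty)$, maximize $\inf_u\mathcal L(u,\mu)$, where
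\[
\mathcal L(u,\mu):=\int_0^\infty u\,dt+\int(i-h)\,d\mu .
\]
The value is $D(h)$.
\end{problem}

Averaging $\mathcal L(u_k,\mu)$ over the regions gives
\begin{equation}\label{weak}
D(h)\le\uV_\n(h)\le\uV(h).
\end{equation}

\subsection{The Critical Budget}

For $0<h<1$, let $\psi$ solve
\begin{equation}\label{jacobi}
\Big(\frac{\psi'}{x^2}\Big)'+\frac{2\psi}{hx^3}=0,\qquad\psi(1)=1,\qquad\psi'(1)=-\frac1{1-h}.
\end{equation}
The function $P:=-\psi'/x^2$ increases as long as $\psi>0$. Hence $\psi$ has a first zero $x_*=x_*(h)$, which lies in $(1,2-h)$.

\begin{proposition}\label{crit}
\begin{enumerate}
\item With $\kappa:=\sqrt{8/h}$, the number $x_*$ is the smallest root $x>1$ of
\[
J_0(\kappa)\,Y_3(\kappa\sqrt x)=Y_0(\kappa)\,J_3(\kappa\sqrt x),
\]
where $J_j$ and $Y_j$ are the Bessel functions.
\item The ratio $\omega(x_*)/h$ is less than $\pi^2/16$ and tends to $\pi^2/16$ as $h\to0$.
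\item The map $H_*(h):=h+\omega(x_*(h))$ is an increasing bijection of $(0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The solutions of the differential equation are $x^{3/2}\mathcal C_3(\kappa\sqrt x)$, where $\mathcal C_j=c_1J_j+c_2Y_j$. Their derivative is $\frac\kappa2x\,\mathcal C_2(\kappa\sqrt x)$. The recurrence relations give $(1-h)\psi'(1)+\psi(1)=-\frac\kappa2\mathcal C_0(\kappa)$, so the initial condition means $\mathcal C_0(\kappa)=0$.

2. The positive function $N:=-\psi'/\psi$ satisfies $N'=\frac2x(\frac1h+N)+N^2$ on $[1,x_*)$. As $x<2$, this gives $hN\ge x-1$, and therefore $N'\ge2/h+N^2$. Hence $x_*-1<\frac\pi2\sqrt{h/2}$. The bound follows from $\omega(x)\le(x-1)^2/2$. As $h\to0$, the function $z\mapsto\psi(1+z\sqrt{h/2})$ converges locally uniformly to $\cos z$, which gives the limit.

3. Let $\psi_h:=\partial_h\psi$. The function $(\psi\psi_h'-\psi'\psi_h)/x^2$ has derivative $2\psi^2/(h^2x^3)$. It equals $-P(1)^2$ at $1$ and $x_*^2P(x_*)^2\,\frac{dx_*}{dh}$ at $x_*$. Thus $\frac{dx_*}{dh}>-1$ and $H_*'>0$. The two upper bounds on $x_*$ show that $x_*\to1$ at both ends of $(0,1)$.
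\end{proof}

We define the \emph{critical budget} by
\[
g_c(H):=\frac{H}{H_*^{-1}(H)}-1\quad\text{if }H<1,\qquad g_c(H):=0\quad\text{if }H\ge1 .
\]
Then $g_c<\pi^2/16$ and $g_c(0+)=\pi^2/16$. For $i_0<h<H$ and $g=H/h-1$,
\begin{equation}\label{equiv}
g\le g_c(H)\quad\Longleftrightarrow\quad h<1\ \text{ and }\ s_1\le x_*(h).
\end{equation}

\subsection{A Reduced Form of the Lagrangian}

Fix $i_0<h<H$ and $g=H/h-1$. Our candidate toll is
\[
\mu^*:=\frac1h\big(u^*(t)\,dt+\delta_T\big).
\]
On $[t_1,T]$ we take $x=s^*(t)\in[1,s_1]$ as the independent variable, so that $x=1$ is the final time. A trajectory is described by $\eta(x):=y(t)-x-h$. With $v:=\eta'$ and $\sigma:=x+\eta$, one has
\begin{equation}\label{param}
i=h(1+v),\qquad s=\sigma-hv,\qquad u=1-\frac{1-hv'/(1+v)}{\sigma-hv}.
\end{equation}
We set
\begin{gather*}
K(\sigma,v):=\int_0^v\frac{(v-z)\,dz}{(1+z)(\sigma-hz)^2},\qquad a(x):=\frac{1-1/x}h,\\
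\Lambda(t):=\int_h^{i(t)}\frac{dl}{l\,(y(t)-l)},\\
\mathcal F_0(\eta,\nu):=\int_1^{s_1}\Big[K(\sigma,v)-\frac{\eta^2}{hx^2\sigma}\Big]dx+\int_0^\nu\Big[1-\frac1{(1+z)(1+\eta(1)-hz)}\Big]dz .
\end{gather*}

\begin{lemma}\label{identity}
For a bounded real-valued $u$ and a positive solution with $y>h$ on $[t_1,T]$,
\[
\int_{t_1}^Tu\,dt+\int(i-h)\,d\mu^*=g+\mathcal F_0(\eta,v(1))+a(s_1)\eta(s_1)+\Lambda(t_1).
\]
\end{lemma}

\begin{proof}
We have
\[
\dot\Lambda=1-u-\frac1s+i\int_h^i\frac{dl}{l(y-l)^2},\qquad\frac1s=\frac1\sigma+\int_h^i\frac{dl}{(y-l)^2}.
\]
Hence $u-u^*=\frac1x-\frac1\sigma+hK(\sigma,v)-\dot\Lambda$. An integration by parts gives
\[
\int(i-h)\,d\mu^*=v(1)+a(s_1)\eta(s_1)-\int_1^{s_1}\frac{\eta}{hx^2}\,dx .
\]
It remains to add, using $dt=-dx/h$ and $\frac1x-\frac1\sigma-\frac\eta{x^2}=-\frac{\eta^2}{x^2\sigma}$. The last integral in $\mathcal F_0$ is $v(1)-\Lambda(T)$.
\end{proof}

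The next lemma accounts for the control spent before $t_1$. For $\xi\ge0$, let $\zeta=\zeta(\xi)\in(-1,0]$ solve $h\,\omega(1+\zeta)=\xi$, and put
\[
\phi(\xi):=\int_\zeta^0\Big[\frac1{s_1-h\log(1+z)}-\frac1{s_1+\xi-hz}\Big]\frac{dz}{1+z}.
\]
This function is continuous and $\phi(0)=0$. The integrand vanishes at $z=\zeta$, so
\begin{equation}\label{phiprime}
\phi'(\xi)=-K_v(s_1+\xi,\zeta(\xi))>0\qquad(\xi>0).
\end{equation}

\begin{lemma}\label{entry}
Every control satisfies $\eta(s_1)\ge0$ and $\int_0^{t_1}u\,dt+\Lambda(t_1)\ge\phi(\eta(s_1))$.
\end{lemma}

\begin{proof}
Write $\bar y$, $\bar\imath$, $\bar U$ for the values of $y$, $i$, $U$ at $t_1$. Lemma \ref{comp}.1 gives $\eta(s_1)\ge0$ and $\bar\imath\le h$. For $0<l\le h$, define $\tau(l)\ge0$ by $l=i^0(t_1-\tau)e^{-\tau}$, and set $\Sigma(l):=s^0(t_1-\tau(l))$. Thus $(\Sigma(l),l)$ is the state at $t_1$ after a total lockdown of length $\tau(l)$. Differentiation gives
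\[
\tau'(l)=-\frac1{l\,\Sigma(l)},\qquad-\frac hl\le\Sigma'(l)=-\frac{i^0(t_1-\tau(l))}l\le-1 .
\]
We claim that, for $0<j\le h$,
\begin{equation}\label{claim}
\bar U+\int_j^{\bar\imath}\frac{dl}{l(\bar y-l)}\ge\tau(j).
\end{equation}

Let $j\ge\bar\imath$. Lemma \ref{comp}.2 gives $\bar U\ge\tau(\bar\imath)$, and then $s(t_1)\ge\Sigma(\bar\imath)$. Since $\Sigma'\le-1$, we get $\bar y-l\ge\Sigma(l)$ on $[\bar\imath,h]$. This yields \eqref{claim}.

Let $j<\bar\imath$. The function $\hat\imath(t):=i(t)e^{t-t_1}$ has logarithmic derivative $(1-u)s$, and equals $j$ at some $t'<t_1$. Moreover $s+\hat\imath$ is non-increasing up to $t_1$, so $s\ge\bar y-\hat\imath$. The left side of \eqref{claim} is therefore at least
\[
\bar U+\int_{t'}^{t_1}(1-u)\,dt=U(t')+t_1-t'.
\]
By Lemma \ref{comp}.2 at time $t'$, this is at least $\tau(j)$.

Finally, $\Sigma(l)\le s_1+h\log(h/l)$. Insert this in $\tau(j)=\int_j^h\frac{dl}{l\Sigma(l)}$ and take $j=h(1+\zeta(\eta(s_1)))$ in \eqref{claim}.
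\end{proof}

\section{The Main Results}\label{results}

We first characterize the absence of a gap. The inequality on which this rests is proved in a second step, and the size of the gap is estimated in a third.

\subsection{The Duality Result}

\begin{theorem}\label{main}
Let $i_0<h<H$ and $g=H/h-1$, and let $\n$ be any partition.
\begin{enumerate}
\item If $g\le g_c(H)$, then $u^*$ is the unique minimizer of $\mathcal L(\cdot,\mu^*)$, and
\[
D(h)=\uV_\n(h)=\uV(h),\qquad\oV_\n(g)=\oV(g).
\]
The only solution of Problems 1 and 2 is $u_1=\dots=u_m=u^*$.
\item If $g>g_c(H)$, then
\[
D(h)\le\uV_\n(h)<\uV(h),\qquad\oV_\n(g)<\oV(g).
\]
This is the case whenever $g\ge\pi^2/16$ or $H\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By \eqref{equiv}, $h<1$ and $s_1\le x_*$. Put $\ell:=x_*-1$, $\Gamma:=\ell^2/(2h)$ and
\[
\bar v(x):=\min\Big\{\Gamma,\ \exp\Big(\frac{(s_1-1)^2-(x-1)^2}{2h}\Big)-1\Big\}.
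\]
Let $\mathcal A$ be the set of pairs $(\eta,\nu)$, with $\eta$ Lipschitz on $[1,s_1]$, such that
\[
-1\le\eta'\le\bar v,\qquad0\le\eta(s_1)\le y_0,\qquad-1<\nu\le\bar v(1).
\]
Every control produces a pair $(\eta,v(1))\in\mathcal A$. Indeed, $i\le H\le h(1+\Gamma)$. Also $s^0\le s^*$ by Lemma \ref{comp}.2, so Lemma \ref{comp}.1 gives $\log(i(t)/h)\le\int_{t_1}^t(s^*-1)$ on $[t_1,T]$. These two bounds say that $v\le\bar v$.

Proposition \ref{positive} below shows that $\sigma>0$ on $\mathcal A$, and that
\[
\mathcal F(\eta,\nu):=\mathcal F_0(\eta,\nu)+a(s_1)\eta(s_1)+\phi(\eta(s_1))
\]
is positive on $\mathcal A\setminus\{(0,0)\}$. Lemmas \ref{identity} and \ref{entry} then give
\[
\mathcal L(u,\mu^*)\ge g+\mathcal F(\eta,v(1))\ge g=\mathcal L(u^*,\mu^*).
\]
Equality forces $u=u^*$ on $[t_1,T]$, and then $u=0$ elsewhere. Hence $D(h)=g$, and \eqref{weak} consists of equalities. A regional policy with $\sup I\le h$ and budget at most $g$ has $\sum_kn_k\mathcal L(u_k,\mu^*)\le g$. So each $u_k$ equals $u^*$, which proves the remaining assertions.

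\smallskip
2. The second-order term of $\mathcal F_0$ at the origin is
\[
q(\chi,\nu):=\int_1^{s_1}\Big[\frac{\chi'^2}{2x^2}-\frac{\chi^2}{hx^3}\Big]dx+\chi(1)\nu+\frac{1-h}2\nu^2 .
\]
It takes a negative value at some pair with $\chi\in H^1(1,s_1)$ and $\chi(s_1)=0$. For $h\ge1$, take $\chi(1)=-1$ and $\nu$ large. For $h<1$ we have $x_*<s_1$ by \eqref{equiv}. Take $\chi=\psi$ on $[1,x_*]$, $\chi=0$ beyond, and $\nu=\psi'(1)$. Then $q=0$. This pair is not a minimizer, because $\chi$ has a corner.

By density, we can choose a smooth $\chi$, vanishing near $s_1$ and extended by zero, such that
\begin{equation}\label{chi}
q(\chi,\chi'(1))<0,\qquad h\chi''(1)-h\chi'(1)+\chi(1)=0 .
\end{equation}
Pick numbers $\alpha_k$ with $\sum n_k\alpha_k=0$ and $\sum n_k\alpha_k^2=1$. For small $\varepsilon>0$ we perturb the greedy policy of level $h_\varepsilon:=h-\varepsilon^{5/2}$. All regions are left free until $i=h_\varepsilon$. Region $k$ then follows \eqref{param}, at level $h_\varepsilon$, with $\eta=\varepsilon\alpha_k\chi$. During this phase $I=h_\varepsilon$, so Lemma \ref{identity} shows that the budget is
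\[
\frac H{h_\varepsilon}-1+\varepsilon^2q(\chi,\chi'(1))+O(\varepsilon^3)=g+\varepsilon^2q(\chi,\chi'(1))+O(\varepsilon^{5/2}).
\]
By \eqref{param} and \eqref{chi},
\[
u_k=1-1/x+O(\varepsilon(x-1))+O(\varepsilon^2).
\]
Thus $u_k\in[0,\bar u]$ while $x\ge1+\varepsilon^{3/2}$. We set all controls to zero from the moment $x=1+\varepsilon^{3/2}$ on, which changes the budget by $O(\varepsilon^3)$.

At that moment all states are within $O(\varepsilon)$ of $(1,h)$, and $\dot I$ jumps from $0$ to $O(\varepsilon^{3/2})$. Without control, $\frac{d^2i}{dt^2}=(s-1)^2i-si^2$. So $\ddot I\le-h^2/2$ during a time independent of $\varepsilon$, at the end of which every $s^{(k)}$ is below $1$ and $I$ decreases for ever. Hence $\sup I\le h_\varepsilon+O(\varepsilon^3)$. For small $\varepsilon$, the peak is below $h$ and the budget is below $g$.
\end{proof}

\subsection{Positivity of the Reduced Functional}

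In this subsection $h<1$ and $s_1\le x_*$. We keep $\ell$, $\Gamma$, $\bar v$, $\mathcal A$ and $\mathcal F$ from the preceding proof, and put
\[
\Theta:=\frac\psi{x^2},\qquad c:=\frac{hP(x_*)}\ell,\qquad w:=1-h-h\Gamma,\qquad\vartheta:=\frac\ell w .
\]

\begin{lemma}\label{const}
\begin{enumerate}
\item $h+\ell\le1-\frac43\Gamma$ and $0<\vartheta\le1-\frac43\Gamma$. In particular $\Gamma<\frac34$ and $\ell<\frac25$.
\item On $[1,x_*]$, one has $h(1-h)P\le1$ and $c\,\frac{\ell^2-(x-1)^2}{2h}\le\Theta\le1$.
\item $(1-h)(c-1)\ge(1+h)\vartheta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $d:=(x_*^3-1)/3=\ell(1+\ell+\ell^2/3)$. Since $P$ increases, $\psi$ is a concave function of $x^3$. Hence $\psi\ge\lambda:=(x_*^3-x^3)/(3d)$. Integrating by parts and using $d\,\lambda(x)\ge x_*x(x_*-x)$, we get
\[
1=\int_1^{x_*}x^2P\,dx=\frac d{1-h}+\frac{2d}h\int_1^{x_*}\frac{\lambda\psi}{x^3}\,dx\ge\frac d{1-h}+\frac{2x_*^2}{hd}\int_1^{x_*}\frac{(x_*-x)^2}x\,dx .
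\]
By Jensen's inequality, the last integral is at least $\ell^3/(3+3\ell/4)$. Since $(1+\ell)^2\ge(1+\ell/4)(1+\ell+\ell^2/3)$ for $\ell\le1$, it follows that
\begin{equation}\label{J}
\frac{\ell+\ell^2}{1-h}+\frac43\Gamma\le1 .
\end{equation}
Multiplying by $1-h$ and using $\ell^2=2h\Gamma$ gives the first inequality. Next, $w=1-h-\ell^2/2\ge\ell$, so $\vartheta\le(\ell+\ell^2/2)/(1-h)$, which gives the second. Finally $1\ge\ell+h+\frac{2\ell^2}{3h}\ge\ell(1+2\sqrt{2/3})$.

2. We have $P\le\frac1{1-h}+\frac{2\ell}h$, whence the first bound. The derivative $P'=2\psi/(hx^3)$ decreases, so $P$ is concave and $P(x)\ge c(x-1)/h$. Now integrate $-\Theta'=P+2\psi/x^3\ge P$ from $x$ to $x_*$.

3. From $\psi\ge\lambda$ we obtain
\[
c-\frac h{\ell(1-h)}=\frac2\ell\int_1^{x_*}\frac\psi{x^3}\,dx\ge\frac{3+\ell}{3+3\ell+\ell^2}\ge1-\frac{2\ell}{3(1+\ell/2)} .
\]
By \eqref{J}, $\frac23\ell(1-h)\le\frac h\ell(1-h-\ell-\ell^2)$. Therefore
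\[
(1-h)(c-1)\ge\frac{h\,(h+\frac32\ell+\ell^2)}{\ell(1+\ell/2)}\ge\frac32h(1+h),
\]
where the last step uses $\frac32\ell(1+\ell/2)\le1$.

It remains to show that $\vartheta^2\le\frac32h$. If not, then $w^2=2h\Gamma/\vartheta^2<\frac43\Gamma\le1-\vartheta$. On the other hand, $h<\frac23\vartheta^2$ and $\Gamma\le\frac34(1-\vartheta)$ give
\[
w>1-\frac76\vartheta^2+\frac12\vartheta^3\ge1-\frac\vartheta2-\frac{\vartheta^2}8-\frac{\vartheta^3}{16}\ge\sqrt{1-\vartheta}.
\]
The middle inequality holds because $24-50\vartheta+27\vartheta^2>0$. This is a contradiction.
\end{proof}

\begin{proposition}\label{positive}
On $\mathcal A$ one has $\sigma>0$ and $\mathcal F\ge0$, and $\mathcal F$ vanishes only at $(0,0)$.
\end{proposition}

\begin{proof}
For $z\le\Gamma$, Lemma \ref{const}.1 gives $\sigma-hz\ge1-(\ell+h)\Gamma\ge13/16$ on $\mathcal A$. So $\mathcal F$ is well defined. The integrand $K$ is continuous and convex in $v\in[-1,\Gamma]$, and $\mathcal F\to+\infty$ uniformly as $\nu\to-1$. Hence a minimizer $(\eta,\nu)$ exists. We show that it is $(0,0)$.

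\smallskip
\emph{Step 1: necessary conditions.} We apply Pontryagin's principle with control $v$. It holds in normal form because $\eta(1)$ is free. Thus $v(x)$ minimizes $z\mapsto K(\sigma,z)-pz$ over $[-1,\bar v(x)]$, where
\[
p'=K_\sigma(\sigma,v)+\frac1h\Big(\frac1{\sigma^2}-\frac1{x^2}\Big),\qquad p(1)=K_v(\sigma(1),\nu).
\]
The map $K_v(\sigma,\cdot)$ is an increasing diffeomorphism from $(-1,\sigma/h)$ onto $\mathbb R$, and it vanishes at $0$. So $v$ is Lipschitz, $v>-1$, $v(1)=\nu$, and $p=K_v(\sigma,v)$ wherever $v<\bar v$. The identity $K_\sigma-(1+v)K_{v\sigma}=\frac1h\big((\sigma-hv)^{-2}-\sigma^{-2}\big)$ turns the adjoint equation into
\begin{equation}\label{adj}
(p+a)'=(1+v)K_{v\sigma}(\sigma,v)+\frac1{h(\sigma-hv)^2}.
\end{equation}
Note that $K_{v\sigma}$ decreases in $v$ and vanishes at $v=0$. With $R:=(\sigma-hv)/x$, we obtain on $\{v<\bar v\}$
\begin{equation}\label{EL}
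v'=\frac{(1+v)(1-R^2)}h,\qquad R'=\frac{R\,((1+v)R-1)}x .
\end{equation}
If $\eta(s_1)>0$, we may subtract a small constant from $\eta$. By \eqref{phiprime},
\begin{equation}\label{trans}
\eta(s_1)>0\quad\Longrightarrow\quad(p+a)(s_1)\le K_v\big(\sigma(s_1),\zeta(\eta(s_1))\big)<0 .
\end{equation}

Let $\rho:=R(1)$, so that $\partial_\nu\mathcal F=1-\frac1{(1+\nu)\rho}$. If $\nu=\bar v(1)$, then $\rho\ge1-(\ell+h)\nu$. Since $(1+\Gamma)(\ell+h)<1$, this gives $(1+\nu)\rho>1$, contradicting minimality. Hence $\nu<\bar v(1)$, and
\begin{equation}\label{end}
(1+\nu)\rho=1,\qquad\eta(1)=(\rho-1)(1-h-h\nu),\qquad1-h-h\nu\ge w>0 .
\end{equation}

We compare $\eta$ with $\psi$ through the Wronskian $Z:=\Theta v+P\eta$. With $\Delta:=(1-\rho)^2/\rho=\omega(\rho)+\omega(1+\nu)$, equations \eqref{jacobi} and \eqref{end} give
\begin{equation}\label{wr}
Z'=\Theta\Big(v'+\frac2h(R-1)\Big),\qquad Z(1)=\frac\Delta{1-h}.
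\end{equation}
If $\nu=0$, then $\rho=1$ and uniqueness for \eqref{EL} gives $\eta\equiv0$. It remains to exclude the two other signs.

\smallskip
\emph{Step 2: the case $\nu<0$ (a delayed epidemic).} Here $\eta(1)>0$. As long as $\eta>0$ and $v<0$, we have $R>1$ and \eqref{EL} applies. So $v$ decreases. The product $Q:=(1+v)R$ satisfies $Q(1)=1$ and $(\log Q)'=\frac{Q-1}x+\frac{1-R^2}h$, hence $Q\le1$. Therefore
\[
Z'=\frac\Theta h(R-1)\big(1-v-Q\big)\ge0 .
\]
It follows that $P\eta\ge Z\ge\Delta/(1-h)$, and $\eta\ge h\Delta$ by Lemma \ref{const}.2. So the conditions $\eta>0$ and $v<0$ persist up to $s_1$, and $\eta(s_1)>h\,\omega(1+\nu)$. This means that $\zeta(\eta(s_1))<\nu$.

The function $p+a-K_v(\sigma,\nu)$ vanishes at $1$. It increases, by \eqref{adj} and because $v\le\nu$. Hence
\[
(p+a)(s_1)>K_v(\sigma(s_1),\nu)>K_v\big(\sigma(s_1),\zeta(\eta(s_1))\big),
\]
which contradicts \eqref{trans}.

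\smallskip
\emph{Step 3: the shape of a minimizer with $\nu>0$ (an advanced epidemic).} Here $\eta(1)<0$ and $(p+a)(1)>0$. At a first zero of $p+a$ we would have $p<0$, hence $v<0$ nearby, and $p+a$ would be increasing there by \eqref{adj}. So $p+a>0$ throughout, and \eqref{trans} gives $\eta(s_1)=0$.

Next, $\eta\le0$. Indeed, $\sigma$ is non-decreasing, so $\sigma-hz\le s_1+h\le2-\frac43\Gamma$ for $z\ge-1$. On a component of $\{\eta>0\}$, Wirtinger's inequality gives
\[
\int K\,dx\ge\frac{\int v^2dx}{2(1+\Gamma)(2-\frac43\Gamma)^2}\ge\frac{\pi^2}{4(1+\Gamma)\,\Gamma(2-\frac43\Gamma)^2}\int\frac{\eta^2}h\,dx>\int\frac{\eta^2}{hx^2\sigma}\,dx,
\]
because $1+\Gamma<7/4$ and $\Gamma(2-\frac43\Gamma)^2\le8/9$. Replacing $\eta$ by $0$ on that component would lower $\mathcal F$.

Consequently $R<1$ wherever $v>0$, and $v$ increases wherever $0<v<\bar v$. Since $\bar v$ is non-increasing and $\bar v(s_1)=0$, there is $x_c\in(1,s_1)$ such that $v$ increases and solves \eqref{EL} on $[1,x_c)$, and $v=\bar v$ on $[x_c,s_1]$.

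\smallskip
\emph{Step 4: exclusion of the case $\nu>0$.} Put $M:=v(x_c)\le\Gamma$ and $E:=\int_0^M\log(1+z)\,dz$. We use the elementary inequalities
\[
E\ge\omega(1+M),\qquad E\ge\frac{M^2}{2(1+M/3)},\qquad\omega(1+\nu)\ge\frac{\nu^2}{2(1+\nu)}=\frac\Delta2 .
\]
On $[1,x_c)$ we have $\frac2h(1-R)\ge\frac{1-R^2}h=\frac{v'}{1+v}$. So \eqref{wr} gives $Z'\le\frac d{dx}\omega(1+v)$ there. On $(x_c,s_1)$, Lemma \ref{const}.2 gives $\Theta\ge c\log(1+v)$, and $v'\le0$, so $Z'<c\,v'\log(1+v)$. Since $Z(s_1)=0$, integration yields
\[
0<\frac\Delta{1-h}+\omega(1+M)-\omega(1+\nu)-cE,
\]
and therefore
\begin{equation}\label{key}
2(1-h)(c-1)E<(1+h)\Delta .
\end{equation}

We now bound $\Delta$. Since $\log(1+\bar v(x))\le\frac\ell h(s_1-x)$, the set $\{v>z\}$ has length at most $\ell-\frac h\ell\log(1+z)$ for $0\le z<M$. With \eqref{end}, this gives
\[
w(1-\rho)\le-\eta(1)=\int_1^{s_1}v\,dx\le\ell\Big(M-\frac E{2\Gamma}\Big)\le\ell Mb,\qquad b:=1-\frac M{4\Gamma(1+M/3)} .
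\]
Thus $1-\rho\le\vartheta Mb$. From $\vartheta\Gamma\le3/16$ and $M<3/4$ we get $\vartheta M\le M/(5\Gamma)\le1-b$, so that $\rho\ge b$. From $\Gamma<3/4$ we get $b(1+M/3)\le1$. Hence
\[
\Delta=\frac{(1-\rho)^2}\rho\le\vartheta^2M^2b\le2\vartheta^2E .
\]
Together with \eqref{key}, this contradicts Lemma \ref{const}.3.
\end{proof}

\subsection{The Size of the Gain}

We now ask how much unequal treatment can lower the peak. Put
\[
A:=\frac{(s_0-1)^2}{2s_0},\qquad B_\n:=A+\big(\omega(s_0)-A\big)\sum_kn_k^2 .
\]
Since $\frac{s-1}{s_0}<1-\frac1s<\frac{s_0-1}{s_0}$ on $(1,s_0)$, one has $A<\omega(s_0)<2A$.

\begin{theorem}\label{gap}
\begin{enumerate}
\item For every partition and every $g\ge0$,
\[
\oV_\n(g)\ge\max\Big\{\frac{i_0+A}{1+g},\ \frac{i_0+B_\n}{2+g}\Big\}.
\]
In particular, $\oV_\n(g)>\frac12\oV(g)$.
\item Fix $s_0$, $\bar u$ and $\n$. If $g\to\infty$ and $g\,i_0\to0$, then $\oV_\n(g)/\oV(g)\to B_\n/\omega(s_0)$. The constant $\frac12$ cannot be improved.
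\end{enumerate}
\end{theorem}

\begin{proof}
1. Take a regional policy with budget at most $g$, and let $h:=\sup I\ge i_0$. Split its budget as $g_1+g_2$, where $g_1:=\frac1{s_0}\sum_kn_k\int_0^\infty u_ks^{(k)}dt$. We first prove
\begin{equation}\label{g1}
h(1+g_1)\ge i_0+A .
\end{equation}
This is clear if $h\ge H$. Otherwise, consider the greedy policy of level $h$ and let $Y:=\sum_kn_k(s^{(k)}+i^{(k)})$. Then $Y\ge s^*+i^*$ on $[0,t_1]$ by Lemma \ref{comp}.1. The inequality persists on $[t_1,T]$, because $\dot Y\ge-h$. From $us=y+\dot y-1-\frac d{dt}\log i$ and the concavity of the logarithm,
\[
s_0g_1\ge\int_0^T(Y-1)\,dt+Y(T)-y_0-\log\frac h{i_0}\ge\int_0^Tu^*s^*dt=\frac{(s_1-1)^2}{2h}.
\]
Moreover $h=i_0+\int_{s_1}^{s_0}\frac{s-1}s\,ds\ge i_0+A-\frac{(s_1-1)^2}{2s_0}$. This proves \eqref{g1}.

For $g_2$, set $\Omega(s):=\int_1^s(1-l/s_0)(1-1/l)\,dl$, so that $\Omega(s_0)=\omega(s_0)-A$. In each region,
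\[
\frac d{dt}\big[(1-s/s_0)\,i+\Omega(s)\big]\ge-(1-s/s_0)\,ui .
\]
Integrate until $s$ reaches $1$, possibly at infinite time (Lemma \ref{comp}.3), and use $i^{(k)}\le h/n_k$. This gives
\[
\frac h{n_k}\int_0^\infty\Big(1-\frac{s^{(k)}}{s_0}\Big)u_k\,dt\ge\omega(s_0)-A-\frac h{n_k}.
\]
Multiplying by $n_k^2$ and summing yields $h(1+g_2)\ge B_\n-A$. With \eqref{g1}, both lower bounds follow. The last assertion follows from $i_0+A>H/2$ and $\oV_\n\ge i_0$.

\smallskip
2. We serve the regions one at a time, as in single-machine scheduling \cite{S}. Fix $0<\varepsilon<1/4$, let $h$ be small, and suppose $i_0\le\varepsilon h$. All regions are left free until $i=\varepsilon h$, and are then held at that level by $u=1-1/s$. In its turn, region $k$ goes through three phases.
\begin{enumerate}
\item[(a)] It is released until $n_ki^{(k)}=(1-\varepsilon)h$.
\item[(b)] It is held at that level until $s^{(k)}=1$.
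\item[(c)] It is confined with $u=\bar u$ until $i^{(k)}=\varepsilon h$.
\end{enumerate}
It is then released for good, and the next turn begins. At all times $I\le h$.

Phase (b) lasts at most $\frac{n_k(s_0-1)}{(1-\varepsilon)h}$, and region $k$ contributes at most $\frac{n_k^2\omega(s_0)}{(1-\varepsilon)h}$ to the budget during it. Phase (c) lasts a time bounded independently of $h$. So does phase (a), provided that $s^{(k)}>(1+s_0)/2$ throughout it. This holds for small $h$ by induction on $k$, since $s^{(k)}$ drops by at most $\frac\varepsilon{1-\varepsilon}(s_0-1)+O(h)$ before phase (b). A waiting region has $u\le1-1/s_0$. The total budget is therefore at most
\[
\frac1{(1-\varepsilon)h}\Big[\omega(s_0)\sum_kn_k^2+2A\sum_{j<k}n_jn_k\Big]+O(1)=\frac{B_\n}{(1-\varepsilon)h}+O(1).
\]
For $h=B_\n/((1-2\varepsilon)g)$ and $g$ large, this is less than $g$. Letting $\varepsilon\to0$ and using item 1, we get $g\oV_\n(g)\to B_\n$, while $g\oV(g)\to\omega(s_0)$. Finally, with $\bar u=1$, the ratio $B_\n/\omega(s_0)$ tends to $\frac12$ as $\sum n_k^2\to0$ and $s_0\to\infty$.
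\end{proof}

\section{Illustration on an Epidemiological Example}\label{illus}

Consider an outbreak with a negligible seed in a fully susceptible population, and take $\bar u=1$. In our units $s_0$ is then the reproduction number $\mathcal R_0=\beta/\gamma$, and $H=\omega(\mathcal R_0)$. The condition $H\ge1$ reads $\mathcal R_0-\log\mathcal R_0\ge2$, that is, $\mathcal R_0\ge3.146\ldots$ For such a disease, Theorem \ref{main} shows that identical regions should be treated differently at every level $h\in(i_0,H)$.

The example of \cite{MR}, reproduced in Figure 1 of \cite{GR}, has $\beta=0.21$ and $\gamma=0.07$ per day, and a budget of $28$ days. Thus $s_0=3$, $H\approx0.901$ and $g=1.96$. The critical budget is positive, but very small. At the critical level $h=H_*^{-1}(H)$, Lemma \ref{const}.1 gives
\[
\ell\le1-h(1+\Gamma)\le1-H<0.1 .
\]
Hence $\omega(x_*)<0.005$ and $g_c<0.006$, which is less than a tenth of a day of total confinement. With $28$ days, no toll reproduces the capacity constraint, and any two isolated regions can lower their common peak by departing from the greedy policy.

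Theorem \ref{gap} limits this gain. Since $A/H\approx0.74$, no partition lowers the peak by more than about $26\%$, whatever the budget. For large budgets and small seeds, two equal regions gain about $13\%$, and many small regions approach the full $26\%$.

\begin{thebibliography}{11}

\bibitem{ABG} M.~S. Aronna, J.~F. Bonnans, and B.~S. Goh. Second order analysis of control-affine problems with scalar state constraint. \emph{Mathematical Programming}, 160:115--147, 2016.

\bibitem{AE} J.-P. Aubin and I.~Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research}, 1:225--245, 1976.

\bibitem{AFG} F.~Avram, L.~Freddi, and D.~Goreac. Optimal control of a SIR epidemic with ICU constraints and target objectives. \emph{Applied Mathematics and Computation}, 418:126816, 2022.

\bibitem{C} S.~Contreras, P.~D\"onges, L.~M\"uller, et al. Mechanics of pandemics. arXiv:2606.00192, 2026.

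\bibitem{FGLX} L.~Freddi, D.~Goreac, J.~Li, and B.~Xu. SIR epidemics with state-dependent costs and ICU constraints: a Hamilton--Jacobi verification argument and dual LP algorithms. \emph{Applied Mathematics \& Optimization}, 86:23, 2022.

\bibitem{GR} D.~Goreac and A.~Rapaport. $\mathbb L^\infty/\mathbb L^1$ duality results in optimal control problems. arXiv:2305.02585, 2023.

\bibitem{MSW} L.~Miclo, D.~Spiro, and J.~Weibull. Optimal epidemic suppression under an ICU constraint: an analytical solution. \emph{Journal of Mathematical Economics}, 101:102669, 2022.

\bibitem{MR} E.~Molina and A.~Rapaport. An optimal feedback control that minimizes the epidemic peak in the SIR model under a budget constraint. \emph{Automatica}, 146:110596, 2022.

\bibitem{M} S.~Mukhopadhyay, S.~Ganguly, S.~M. Rajkumar, H.~Wei, D.~Goswami, and A.~Ghosh. Robust peak-cost constrained reinforcement learning. arXiv:2607.15457, 2026.

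\bibitem{RLG} R.~E. Rowthorn, R.~Laxminarayan, and C.~A. Gilligan. Optimal control of epidemics in metapopulations. \emph{Journal of the Royal Society Interface}, 6:1135--1144, 2009.

\bibitem{S} W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly}, 3:59--66, 1956.

\end{thebibliography}
\end{document}
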